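# Logarithmic Bayes Regret with Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that logarithmic Bayes regret in multi-armed bandits does not require stochastic rewards. In our model, the reward of each action is a parameter drawn once from a prior, plus an arbitrary noise sequence in $[-\sigma,\sigma]$. The sequence is fixed in advance by an adversary who knows the algorithm and the prior. With $K$ actions and $n$ rounds, we obtain a finite-time $O(K\log^2 n)$ Bayes regret bound for all such sequences, where earlier bounds are of order $\sqrt n$. For every i.i.d. log-concave prior $h$ with full support, we show that the minimax Bayes regret is $(\frac12\sigma^2c_h+o(1))\log^2 n$. This is the constant that Lai (1987) found for independent noise. To first order, an adversary therefore does no more harm than coin flips.

## 1 Introduction

In a *multi-armed bandit*, a learner repeatedly takes one of $K$ actions and observes only the reward of that action. Its *regret* over $n$ rounds is the amount by which it falls short of the best action. When the rewards are arbitrary bounded sequences, the optimal regret is of order $\sqrt{Kn}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

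The Bayesian setting allows much lower regret. There, the mean rewards are drawn from a prior $h$ and observed with independent noise. Lai (1987) proved that the optimal Bayes regret is asymptotically proportional to $c_h\log^2 n$, where $c_h$ is the prior density of ties for the best action. Atsidakou et al. (2023) made this rate finite-time. They bound the regret in each instance by inverse gaps and then average the gaps over the prior.

These results use two sources of randomness: the prior and the noise. Independent noise is a strong assumption, which drift, seasonality and dependence all violate. It also appears essential. Without it, an action can lead for a third of the horizon and then fall behind, so an instance has no fixed gap to average. This raises the question of whether the prior alone is enough for logarithmic regret.

We show that it is. Our contributions are as follows.

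1. We prove a finite-time $O(K\log^2 n)$ Bayes regret bound that holds for every bounded noise sequence. The algorithm knows neither the prior nor the horizon. Equivalently, adding $K$ random numbers to an adversarial bandit, once, reduces its expected regret from $\sqrt n$ to $\log^2 n$.
2. We determine the leading constant of the minimax Bayes regret for all i.i.d. log-concave priors with full support. It equals Lai's constant.
3. As a tool, we prove a regret bound for arbitrary reward sequences. It depends on $O(\log n)$ average gaps per action, of either sign, and decreases when the best action has ever trailed.

Section 2 defines the model and Section 3 gives the algorithms. Section 4 states the bounds, and Section 5 relates them to earlier work. All proofs are in Appendix A.

## 2 Setting

We write $[K]=\{1,\dots,K\}$ with $K\ge2$. The letter $c$ denotes an absolute constant that may change between lines.

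An adversary fixes a *noise sequence* $x\in[-\sigma,\sigma]^{n\times K}$. A parameter $\theta\in\mathbb R^K$ is then drawn from a prior $h$, and the reward of action $a$ in round $t$ is
$$y_{t,a}=\theta_a+x_{t,a}.$$
The learner knows $\sigma$. In round $t$, it takes a possibly random action $A_t$ and observes $y_{t,A_t}$.

The *best action* $A_*$ maximizes $\sum_{t\le n}y_{t,a}$, and we abbreviate it by $*$ in subscripts. The regret, Bayes regret and minimax Bayes regret are
$$R(n;y)=\sum_{t=1}^n\big(y_{t,*}-\mathbb E\,y_{t,A_t}\big),\qquad R_h(n;x)=\mathbb E_{\theta\sim h}R(n;y),\qquad R_h^*(n)=\inf_{\text{policies}}\ \sup_x R_h(n;x).$$

By conditioning, a bound for all $x$ covers every bounded noise process that is independent of $\theta$ and of the learner's randomization. Independence from $\theta$ matters, because an adversary who sees $\theta$ can cancel the gaps whenever they are small relative to $\sigma$.

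**Normalization.** Our algorithms begin by taking each action once. Let $y_{\max}$ be the largest observed reward. An action observed below $y_{\max}-4\sigma$ is worse in every round than the action that produced $y_{\max}$, so we discard it. All remaining rewards lie in $[y_{\max}-6\sigma,\,y_{\max}+2\sigma]$. This step adds at most $K(\max_a\theta_a-\min_a\theta_a+2\sigma)$ to the regret.

In describing and analyzing the algorithms, we therefore renumber the remaining rounds as $1,\dots,n$ and assume that $y_{t,a}\in[0,1]$ and $\sigma=1/8$. For a fixed $\theta$, sums over actions range over the retained actions. If only one is retained, there is no further regret.

## 3 Algorithms

Both algorithms keep a *credit* $C_a\ge0$ against each action $a$. It is a part of the learner's estimated lead over $a$, which the learner can afford to lose. An action with a large credit needs little exploration.

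Time is divided into blocks. Block $k\ge0$ consists of rounds $2^k,\dots,2^{k+1}-1$ and has length $B_k=2^k$. The last block may be incomplete.

### 3.1 One Block

The following routine modifies Tsallis-INF (Zimmert and Seldin, 2021).

**Algorithm 1: $\mathtt{Block}(C,B,M,\bar S)$.** The inputs are credits $C$, a length $B$, a multiplier $M\ge1$ and a cap $0<\bar S\le B$. Let $\beta=2\sqrt{MB}$.

1. Let $o$ minimize $C_a$. Find $u>0$ with $u=\sum_{a\ne o}\beta^2/(C_a+u)$, and add $u$ to all credits.
2. Set *stakes* $S_a=\min\{C_a/4,\bar S\}$ for $a\ne o$, and $S_o=0$. Set *levels* $U_a=S_a$ for $a\ne o$, and $U_o=\min_{a\ne o}S_a$. Set *scores* $V_a=S_a$ and *deposits* $D_a=0$. Normalize.
3. In each of at most $B$ rounds, draw $A_t$ with probabilities $p_{t,a}=\beta^2/W_a^2$, and compute
$$z_{t,a}=(1-y_{t,A_t})\Big(\frac{\mathbb 1\{A_t=a\}}{p_{t,a}}-1\Big).$$
Add $z_{t,a}+S_a/B$ to each $V_a$. Normalize.
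4. Return the credits $C_a'=C_a/4+D_a/2$.

*To normalize,* set $W_a=\nu+V_a$, where $\nu$ is the unique number such that all $W_a>0$ and $\sum_a\beta^2/W_a^2=1$. While some $W_a>U_a$, move $U_a/4$ from $V_a$ to $D_a$, double $U_a$, and recompute $\nu$ and $W$.

We write $Z_a$ for the running sum of $z_{t,a}$ within the block. It estimates the learner's lead over $a$. The terms $S_a/B$ create artificial gaps, which make the block cheap whatever the rewards are. The deposits keep a part of every large lead, even if that lead later disappears.

### 3.2 BankINF

$\mathtt{BankINF}$ starts with zero credits. It runs $\mathtt{Block}(C,B_k,1,B_k)$ on blocks $k=0,1,\dots$ and passes the returned credits to the next block.

### 3.3 KellyINF

Our second algorithm attains the exact constant. It knows $n$, which we assume is large, and uses
$$L=\log n,\qquad \varepsilon=L^{-1/8},\qquad s_k=L^5/\sqrt{B_k}.$$
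Block $k$ is *late* if $s_k\le\varepsilon$. With probability $1/L$, $\mathtt{KellyINF}$ runs $\mathtt{BankINF}$ throughout. Otherwise, it runs up to three phases.

**Phase 1.** Starting with zero credits, run $\mathtt{Block}(C,B_k,\sqrt L,B_k\min\{1,s_k/8\})$ on blocks $k=0,1,\dots$ After each complete late block, let $g$ minimize $Z_a$ and let $\hat\Delta_a=(Z_a-Z_g)/B_k$. The *test passes* if $\hat\Delta_a\ge s_k$ for all $a\ne g$. In that case, let $s=s_k$, let $T$ be the current round, and start Phase 2.

**Phase 2.** For $a\ne g$, set $\lambda_a=\min\{\hat\Delta_a,\varepsilon\}/\sigma^2$ and $w_{T,a}=sT/128$. In round $t>T$, take $a\ne g$ with probability $p_{t,a}=1/(\lambda_aw_{t-1,a})$, and take $g$ with the remaining probability. Let $\bar y_{t,a}$ be the midpoint of the smallest and largest rewards of $a$ observed before round $t$. Update
$$\hat y_{t,a}=\bar y_{t,a}+(y_{t,a}-\bar y_{t,a})\frac{\mathbb 1\{A_t=a\}}{p_{t,a}},\qquad w_{t,a}=w_{t-1,a}+\hat y_{t,g}-\hat y_{t,a}-\varepsilon s.$$
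An *alarm* occurs in round $t$ if, for some $a\ne g$,
$$w_{t,a}<L^4\sqrt t\qquad\text{or}\qquad\sum_{i=T+1}^tp_{i,a}\ge L^2/\lambda_a^2 .$$
The phase ends in round $\tau$, which is the first alarm or round $n$.

**Phase 3.** Add $\sum_{t=T+1}^\tau(\hat y_{t,g}-\hat y_{t,a})$ to each credit $C_a$. Continue with the blocks of $\mathtt{BankINF}$, beginning with what remains of the block that contains round $\tau+1$.

Phase 2 can be read as gambling. Each time the learner takes $a$, it bets a fraction $\lambda_a$ of the wealth $w_a$ on $a$ being worse than $g$. If the gap is $\Delta$, the logarithm of the wealth grows by about $\lambda_a\Delta-\lambda_a^2\sigma^2/2$ per bet. This is largest at the Kelly (1956) fraction $\Delta/\sigma^2$. The wealth grows from roughly $1/\Delta$ to $n\Delta$, which takes about $2\sigma^2\log(n\Delta^2)/\Delta^2$ bets.

## 4 Logarithmic Bayes Regret Bounds

### 4.1 Finite-Time Bounds for BankINF

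Our first bound holds for a fixed reward sequence. For each complete block $k$ and action $a\ne A_*$, define the *block gap* and its clipped inverse by
$$\Delta_{k,a}=\frac1{B_k}\sum_{t\in\text{block }k}(y_{t,*}-y_{t,a}),\qquad\phi_{k,a}=\frac1{\max\{|\Delta_{k,a}|,\,B_k^{-1/2}\}}.$$
Block gaps may be negative. Let
$$\Lambda=\max_{t\le n}\max_b\sum_{i\le t}(y_{i,b}-y_{i,*})\ge0$$
be the largest amount by which the best action ever trails.

**Theorem 1.** *For every $y\in[0,1]^{n\times K}$, the regret of $\mathtt{BankINF}$ satisfies*
$$R(n;y)\le cK+c\sum_{a\ne A_*}\ \sum_{k<\lfloor\log_2n\rfloor}\phi_{k,a}-\frac{\Lambda}{20}.$$
*It also satisfies $R(n;y)\le c(\sqrt{Kn}+K\log 2n)$.*

The proof is in Appendix A.2. Each block gap is a difference of two entries of $\theta$ plus a constant chosen by the adversary. The prior therefore makes small block gaps unlikely, for every noise sequence.

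**Corollary 2.** *Suppose that the conditional density of each $\theta_a$ given the other entries is at most $\rho$. Then, for all $n\ge2$ and all noise sequences $x$, $\mathtt{BankINF}$ satisfies*
$$R_h(n;x)\le cK\sigma^2\rho\log^2n+K\big(c\sigma+\mathbb E[\max_a\theta_a-\min_a\theta_a]\big).$$
*If instead each $\theta_a-\theta_b$ has density at most $\rho_{ab}$, the bound holds with $\sum_{a\ne b}\rho_{ab}$ in place of $K\rho$.*

The proof is in Appendix A.3. For the prior $\mathcal N(\mu_0,\sigma_0^2I_K)$, the leading term is $cK\sigma^2\sigma_0^{-1}\log^2n$. The second claim covers linear bandits with finitely many distinct actions and a nondegenerate Gaussian prior with covariance $\Sigma_0$. There, $\rho_{ab}\le1/\|a-b\|_{\Sigma_0}$.

### 4.2 The Exact Constant

We call a prior density $h$ *regular* if it is continuous, positive and $O((1+\|\theta\|)^{-K-2})$. Let $h(\theta_{-a};z)$ be its value when entry $a$ equals $z$ and the other entries are $\theta_{-a}$. For $m\in\mathbb R^K$ and $r\ge0$, define
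$$f_a(r;m)=\int h\Big(\theta_{-a};\ \max_{b\ne a}(\theta_b+m_b)-m_a-r\Big)\,d\theta_{-a},\qquad c_h(m)=\sum_af_a(0;m).$$
On $r>0$, $f_a(\cdot\,;m)$ is the density of the gap of action $a$ when the mean rewards are $\theta+m$. For a regular prior, dominated convergence shows that $f_a$ is bounded and jointly continuous. The differences $\theta_a-\theta_b$ also have bounded densities. The number $c_h=c_h(0)$ is the complexity term of Lai (1987).

**Theorem 3.** *For every regular prior,*
$$\frac{\sigma^2}2c_h\le\liminf_{n\to\infty}\frac{R_h^*(n)}{\log^2n}\le\limsup_{n\to\infty}\frac{R_h^*(n)}{\log^2n}\le\frac{\sigma^2}2\max_{m\in[-\sigma,\sigma]^K}c_h(m).$$
*The upper bound is attained by $\mathtt{KellyINF}$, which does not know $h$.*

The upper bound is proved in Appendix A.4 and the lower bound in Appendix A.5. The maximum appears because noise with a nonzero average translates the prior. For a large class of priors, translation cannot make ties more likely.

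**Lemma 4.** *Let the entries of $\theta$ be i.i.d. with density $e^{-\psi}$, where $\psi:\mathbb R\to\mathbb R$ is convex. Then $h$ is regular, and $c_h(m)\le c_h=\mathbb E\max_a\psi'(\theta_a)$ for all $m$.*

The proof is in Appendix A.6. Theorem 3 and Lemma 4 give our main result.

**Corollary 5.** *For every i.i.d. log-concave prior with full support,*
$$R_h^*(n)=\Big(\frac{\sigma^2c_h}2+o(1)\Big)\log^2n.$$
*For $h=\mathcal N(0,\sigma_0^2I_K)$, the constant is $\frac{\sigma^2}{2\sigma_0}\mathbb E\max_{a\le K}\zeta_a$, where the $\zeta_a$ are independent standard normal variables.*

## 5 Comparison to Prior Works

### 5.1 Bayes Regret with Independent Noise

Lai (1987, Theorem 3) determined the optimal Bayes regret for i.i.d. rewards from a one-parameter exponential family, under regularity conditions on the prior. For Gaussian noise with known variance $\sigma^2$, his formula is $\frac12\sigma^2c_h\log^2n$. Corollary 5 gives the same formula when the noise is any sequence bounded by $\sigma$. Our lower bound adapts his change of measure, and the hardest noise is a sequence of nearly fair signs.

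Corollary 2 has the $\log^2n$ rate of Atsidakou et al. (2023). They observed that their algorithm tolerated misspecified bounded noise in experiments, but had no proof. We use different algorithms and remove the stochastic model of the noise entirely.

### 5.2 Prior Bounds for Nonstochastic Rewards

Best-of-both-worlds algorithms have $\tilde O(\sqrt n)$ regret on all sequences and polylogarithmic regret on stochastic ones (Bubeck and Slivkins, 2012; Wei and Luo, 2018; Zimmert and Seldin, 2021; Dann et al., 2023). Their guarantees for intermediate cases need a persistent best action.

Seldin and Slivkins (2014) require one action to lead by a linear margin from some round on, and they pay for the preceding rounds. The self-bounding condition of Zimmert and Seldin (2021) allows a total violation $C$ of fixed gaps, at a cost that grows as $\sqrt C$. Recent work on the exact Lai–Robbins constant under corruption (arXiv:2612.50118) also starts from a stochastic instance.

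These bounds do not imply ours. Let $K=2$, and let the noise favor action 1 for the first $n/3$ rounds and action 2 afterwards. Under a Gaussian prior, with constant probability the best action trails by $\Omega(n)$ in round $n/3$. Then $C=\Omega(n)$, and the averaged bounds are at least of order $\sqrt n$.

Smoothed online learning (Rakhlin et al., 2011; Kannan et al., 2018; Haghtalab et al., 2021) perturbs the adversary's choice anew in every round. Fresh perturbations of the rewards leave the $\sqrt n$ lower bound intact, because that bound already holds for i.i.d. rewards. Our perturbation is drawn once. With full information, its benefit follows from the stability argument of Kalai and Vempala (2005): the leader changes in round $t$ with probability $O(1/t)$. With bandit feedback, the learner must detect such changes while rarely taking the trailing actions.

### 5.3 Technical Novelty

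We build on several known ideas. The potential in Algorithm 1 and its self-bounding analysis come from Tsallis-INF. Trading regret against a favored action for regret against the others goes back to Even-Dar et al. (2008) and Lattimore (2015), and Dann et al. (2023) use a candidate action in each epoch. Switching to a robust mode after an alarm is due to Bubeck and Slivkins (2012). The probabilities in Phase 2 resemble those of the log-barrier (Wei and Luo, 2018) and of Honda and Takemura (2011).

Three steps are new. First, deposits turn a block gap of either sign into credit for the next block. Thus we never need to show that an adaptive estimate has a smooth distribution. Second, credit against the best action is profit, which gives the term $-\Lambda/20$. Third, after averaging over the prior, this profit is quadratic in the drift of the noise, while the cost of the drift is only linear. So a large drift helps the learner, and the sharp analysis is needed only when the drift is small.

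## 6 Conclusions

The $\log^2n$ Bayes regret rate needs only a random instance. It holds for all bounded noise sequences fixed in advance. For i.i.d. log-concave priors with full support, the leading constant is also unchanged.

Our results have limitations. For other priors, the two constants in Theorem 3 can differ, and closing the gap probably requires adapting to the variance of the noise. The guarantee for $\mathtt{KellyINF}$ is asymptotic with $K$ fixed, and its parameters are not tuned for practice. Our linear bandit bound depends on the number of actions, and a bound polynomial in the dimension remains open. So does the case of an adversary who reacts to the learner's actions.

## A Proofs

### A.1 Analysis of One Block

Fix $y$, and let $\mathbb E_t$ denote expectation given the history before round $t$. We have
$$\mathbb E_tz_{t,a}=\mathbb E_ty_{t,A_t}-y_{t,a}.$$
In Phase 2, we define $z_{t,a}=\sum_bp_{t,b}\hat y_{t,b}-\hat y_{t,a}$, which has the same property.

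A *stage* is either a call to $\mathtt{Block}$ or Phase 2. Let $C^{\rm in}$ and $C'$ be its incoming and outgoing credits, and let $Z_a$ be its sum of $z_{t,a}$. We assign a *payment* $\Pi$ to each stage and define the *surplus*
$$\Gamma_a=C_a^{\rm in}+Z_a+\Pi-C_a'.$$
Credits start at zero and remain nonnegative. Summing over the stages therefore gives
$$R(n;y)\le\mathbb E\sum_{\text{stages}}(\Pi-\Gamma_*).\tag{1}$$

For a call to $\mathtt{Block}$, let
$$\Phi(V)=\min_{\nu>-\min_aV_a}\Big\{\nu+\sum_a\frac{\beta^2}{\nu+V_a}\Big\}.$$
The minimizer is the $\nu$ used in normalization. We set $\Pi=u+\Phi(V)-2\beta$, where $V$ is the final score vector. Below, $C_a=C^{\rm in}_a+u$, and $U_a^0$ is the level set in step 2 before normalization. After $j$ rounds of the block,
$$V_a=Z_a+S_a(1+j/B)-D_a,\qquad D_a=(U_a-U_a^0)/4.\tag{2}$$
Expectations in the next two lemmas are conditional on the history before the call.

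**Lemma 6.** *Normalization terminates, and the following hold.*

*(a) $\Gamma_a\ge C_a'\ge C_a^{\rm in}/4$ for all $a$.*

*(b) For every action $b$ and every $v\ge0$,*
$$\mathbb E\,\Pi\le13\Big(v+\sum_{a\ne b}\frac{\beta^2}{C^{\rm in}_a+v}\Big)+\frac{3K\beta^2}{\bar S}.$$

*(c) We have*
$$\mathbb E\Big[\Pi-\frac{\Gamma_*}2\Big]\le cM\Big(\frac{KB}{\bar S}+\sum_{a\ne A_*}\min\Big\{\sqrt B,\ \frac B{\max\{C^{\rm in}_a,C^{\rm in}_*\}}\Big\}\Big).$$

*Proof.* Let $J=\sum_{a\ne o}\beta^2/S_a$. Taking $\nu=\beta$ shows that initially $\Phi-2\beta\le J$. We bound each later change in $\Phi$ by holding $\nu$ fixed.

**Case 1: A deposit at level $U_a$.** Since $W_a>U_a$, the increase is at most
$$\frac{\beta^2}{W_a-U_a/4}-\frac{\beta^2}{W_a}\le\frac{\beta^2}{3U_a}.$$
Levels double, so all deposits together add at most $\frac23\sum_a\beta^2/U_a^0\le\frac43J$. During normalization, scores only decrease, and hence $W_a\le\Phi+V_a$ stays bounded. This proves termination.

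**Case 2: A round.** Let $d_a=z_{t,a}+S_a/B\ge-1$. Since $W_a\ge\beta\ge2$,
$$\frac{\beta^2}{W_a+d_a}-\frac{\beta^2}{W_a}=-p_ad_a+\frac{p_ad_a^2}{W_a+d_a}\le-p_ad_a+\frac{2p_a^{3/2}d_a^2}\beta .$$
We have $\sum_ap_az_{t,a}=0$ and $\mathbb E_tz_{t,a}^2\le(1-p_a)/p_a$. Since $S_a\le B$, this gives $\mathbb E_td_a^2\le2/p_a$ for $a\ne o$. It also gives $p_o^{3/2}\mathbb E_td_o^2\le1-p_o\le\sum_{a\ne o}\sqrt{p_a}$. The expected increase in $\Phi$ is thus at most
$$\sum_{a\ne o}\Big(\frac{6\sqrt{p_a}}\beta-\frac{S_ap_a}B\Big)\le\sum_{a\ne o}\frac{9B}{\beta^2S_a}.$$
Over $B$ rounds, this sums to at most $\frac9{16}J$.

Together, the two cases give $\mathbb E\,\Pi\le u+3J\le13u+3K\beta^2/\bar S$. If $u>v$, the choice of $o$ implies $u\le\sum_{a\ne b}\beta^2/(C_a^{\rm in}+v)$. This proves (b).

For (a), note that $\Phi\ge W_a+\beta^2/W_a-V_a\ge2\beta-V_a$. By (2),
$$C^{\rm in}_a+Z_a+\Pi\ge C_a-2S_a+D_a\ge2C_a'.$$

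For (c), let $\bar C_a=\max\{C_a^{\rm in},C_*^{\rm in}\}$. Apply (b) with $b=A_*$ and
$$v=C_*^{\rm in}/104+\beta\,\mathbb 1\{\bar C_a\le\beta\text{ for some }a\ne A_*\}.$$
The first term in (b) is then at most $C^{\rm in}_*/8+c\sum_{a\ne A_*}\min\{\beta,\beta^2/\bar C_a\}$. Finally, $C_*^{\rm in}/8\le\Gamma_*/2$ by (a). ∎

We record three more facts. First, $0<W_a\le U_a$ after each normalization, so (2) gives
$$Z_a-Z_b\le\tfrac54U_a+2S_b.\tag{3}$$
Second, the final levels satisfy
$$C_a'\ge U_a/16\qquad\text{unless }a=o\text{ and }U_o=U_o^0.\tag{4}$$
Indeed, $C_a'\ge S_a+(U_a-S_a)/8$ for $a\ne o$, and $D_o\ge U_o/8$ once $U_o$ has doubled.

Third, define the martingales $Q_a=\sum_t(1-y_{t,a})(\mathbb 1\{A_t=a\}/p_{t,a}-1)$, summed over the rounds of the block so far. Then
$$Z_a-Z_b=\sum_t(y_{t,b}-y_{t,a})+Q_a-Q_b.\tag{5}$$
Let $Q_a^v$ be $Q_a$ stopped when $U_a$ first exceeds $v$. Since $1/p_{t,a}\le U_a^2/\beta^2$, its increments are at most $v^2/(4MB)$ in absolute value. Its total conditional variance is at most $v^2/(4M)$.

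**Lemma 7.** *Let $a\ne b$, and let $G=\sum_t(y_{t,b}-y_{t,a})$, summed over a complete block. Then*
$$\mathbb E\big[1/\max\{C_a',C_b'\}\big]\le256/|G|.$$

*Proof.* Let $\bar U$ be the larger of the final levels of $a$ and $b$. By (3), $|Z_a-Z_b|\le4\bar U$. If $\bar U\le v\le|G|/8$, then (5) implies $|Q_a^v-Q_b^v|\ge|G|/2$. By Chebyshev's inequality, this has probability at most $4v^2/G^2$.

Hence $\mathbb P(\bar U\le v)\le64v^2/G^2$ for all $v>0$, and integration gives $\mathbb E[1/\bar U]\le16/|G|$. Since $U_o^0$ is no larger than any other level, (4) gives $\max\{C_a',C_b'\}\ge\bar U/16$. ∎

Suppose now that block $k$ is run in full and returns $C'$. Lemma 7 gives
$$\mathbb E\min\Big\{\sqrt{B_{k+1}},\ \frac{B_{k+1}}{\max\{C_a',C_*'\}}\Big\}\le c\,\phi_{k,a}.\tag{6}$$

### A.2 Proof of Theorem 1

We combine (1), Lemma 6(c) and (6), and use $\phi_{k,a}\ge1$. This yields
$$R(n;y)\le cK+c\sum_{a\ne A_*}\ \sum_{k<\lfloor\log_2n\rfloor}\phi_{k,a}-\frac12\mathbb E\sum_k\Gamma_{k,*},$$
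where $\Gamma_{k,*}$ is the surplus in block $k$. It remains to show that $\Lambda\le10\,\mathbb E\sum_k\Gamma_{k,*}$.

Fix $b\ne A_*$ and a round $t$ in block $k$. Surpluses are nonnegative. So their definition implies that the sum of $z_{i,*}-z_{i,b}$ over the earlier blocks is at most $\sum_{l<k}\Gamma_{l,*}+C_*-C_b$, where $C$ denotes the credits in block $k$.

Within block $k$, we use (2), (3) and $U_*^0\le S_*+S_b$. The sum over its rounds up to $t$ is at most
$$5D_*+\tfrac54U_*^0+2S_b\le5D_*+C_*+C_b.$$
Since $5D_*+2C_*\le10C_*'\le10\Gamma_{k,*}$, we obtain
$$\sum_{i\le t}(z_{i,*}-z_{i,b})\le10\sum_l\Gamma_{l,*}.$$
The left side has expectation $\sum_{i\le t}(y_{i,b}-y_{i,*})$, which proves the first claim. The second follows from (1) and Lemma 6(b) with $v=\beta\sqrt K$. ∎

### A.3 Proof of Corollary 2

Fix $a$ and condition on $\theta_{-a}$. This determines the best action $b$ among those other than $a$, and $A_*=b$ whenever $a\ne A_*$. In normalized units, the block gap between $b$ and $a$ has density at most $8\sigma\rho$. It lies in $[-1,1]$ if both actions are retained. So the expected contribution of $(k,a)$ to the sum in Theorem 1 is at most
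$$8\sigma\rho\int_{-1}^1\frac{dr}{\max\{|r|,2^{-k/2}\}}\le16\sigma\rho(1+k).$$
We sum over $k$ and $a$, multiply by $8\sigma$ to restore the units, and add the cost of normalization. For the second claim, we sum the same estimate over all pairs $(a,b)$, without conditioning. ∎

### A.4 Proof of the Upper Bound in Theorem 3

Throughout this proof, $n$ is large. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $K$ and $h$, but are uniform in $x$ and $\theta$. Let
$$m_a=\frac1n\sum_{t\le n}x_{t,a},\qquad\kappa=\max_{t\le n}\max_{a,b\in[K]}\frac1{\sqrt t}\sum_{i\le t}\big((x_{i,b}-m_b)-(x_{i,a}-m_a)\big).$$
We call $\kappa$ the *drift*. Neither $m$ nor $\kappa$ depends on $\theta$. Let $\mu=\theta+m$, $\Delta_a=\mu_*-\mu_a$ and $\Delta_{\min}=\min_{a\ne A_*}\Delta_a$. For all $t$ and $a$,
$$\Big|\sum_{i\le t}(y_{i,*}-y_{i,a})-t\Delta_a\Big|\le\kappa\sqrt t.\tag{7}$$

We first show that drift is profitable.

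**Lemma 8.** *There is a $c_1>0$, depending only on $h$, such that $\mathtt{BankINF}$ satisfies $R_h(n;x)\le O(L^2)-c_1\kappa^2$.*

*Proof.* Let $(t,a,b)$ attain the maximum in $\kappa$, and let $\delta=\kappa/\sqrt t\le4\sigma=1/2$. Consider the event that $\mu_a\in[0,1]$, $\mu_a-\mu_b\in(0,\delta/2]$, and all other entries of $\mu$ lie in $[-2,-1]$. Since $h$ is bounded below on compact sets, this event has probability $\Omega(\delta)$.

On this event, $A_*=a$, and $b$ leads $a$ in round $t$ by at least $\kappa\sqrt t/2$. If $b$ was discarded, a retained action leads by more. Hence $\mathbb E\Lambda=\Omega(\kappa^2)$. The positive terms in Theorem 1 have expectation $O(L^2)$ by Appendix A.3. ∎

Next we analyze the test.

**Lemma 9.** *Fix $\theta$ and the history before a complete late block $k$ of Phase 1. With probability at least $1-L^{-10}$, all actions satisfy*
$$\Big|\frac{Z_a-Z_*}{B_k}-\Delta_a\Big|\le c\Big(\varepsilon\Delta_a+\varepsilon s_k+\frac\kappa{\sqrt{B_k}}\Big).\tag{8}$$

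*Proof.* Write $B=B_k$. We use the inequality of Freedman (1975). A martingale started at zero, with increments bounded by $\alpha$ and total conditional variance at most $\omega$, ever leaves $[-q,q]$ with probability at most $2\exp(-q^2/(2\omega+2\alpha q))$.

For $v\le34B$, it follows that $|Q_a^v|$ ever exceeds $\varepsilon v$ with probability at most $2\exp(-\varepsilon^2M)=2\exp(-L^{1/4})$. Step 1 of Algorithm 1 ensures that $C_a\ge\beta$ for $a\ne o$, so all initial levels are at least $1/2$. Each action therefore has $O(L)$ possible levels below $34B$. By a union bound, with probability at least $1-L^{-10}$, we have $|Q_a|\le\varepsilon U_a$ whenever $U_a\le34B$. We work on this event.

Let $r=s_kB+\min\{3\kappa\sqrt B,B\}\le2B$, and let $H=\nu+Z_*-Q_*$. We use (2), (5), (7) and $|y_{t,*}-y_{t,a}-\Delta_a|\le1/2$. After $j$ rounds, including during normalization, they give
$$\big|W_a-(H+j\Delta_a+Q_a-U_a/4)\big|\le r.$$

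We claim that $U_a\le2(j\Delta_a+8r)\le34B$ at all times. This holds initially. Suppose that it holds at present. Some action $b$ has $W_b\le\beta\sqrt K\le r$, so
$$H\le2r-j\Delta_b+(\tfrac14+\varepsilon)U_b\le7r.$$
Thus $W_a\le j\Delta_a+8r$ for every $a$. A level doubles only when $U_a<W_a$, so the claim is preserved.

At the end of the block, $|Q_a-Q_*|\le\varepsilon(2B\Delta_a+32r)$. Together with (5) and (7), this proves (8). ∎

When (8) holds, it has two consequences. First, the test passes if $\Delta_{\min}\ge c_2s_k(1+\kappa/L^5)$, for an absolute constant $c_2$.

Second, suppose that $\kappa\le L^3$ and the test passes. Then $(Z_a-Z_*)/B_k>-s_k$ for all $a$, which forces $g=A_*$. Since $\hat\Delta_a\ge s$, we get
$$g=A_*,\qquad\hat\Delta_a=(1+O(\varepsilon))\Delta_a,\qquad\Delta_a\ge s/2\quad\text{for all }a\ne g.\tag{9}$$
We call (9) a *good start*.

For Phase 2, we define the payment as $\Pi=\sum_{a\ne g}\Pi_a$, where $\Pi_a=\sum_{t=T+1}^\tau p_{t,a}(\hat y_{t,g}-\hat y_{t,a})$. With the credit update in Phase 3, all surpluses of this stage are zero.

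**Lemma 10.** *Fix $\theta$ and the history up to round $T$.*

*(a) The outgoing credit of each $a\ne g$ is at least $\varepsilon s\tau$, and $\mathbb E\,\Pi=O(L^2/s)$.*

*(b) If $\kappa\le L^3$ and the start is good, then an alarm has probability $O(\varepsilon^2)$, and*
$$\mathbb E\,\Pi_a\le(2+O(\varepsilon))\frac{\sigma^2\log(n\Delta_a^2)}{\Delta_a}+O(L/\varepsilon).$$

*Proof.* Fix $a\ne g$, drop it from the subscripts, and let $N=\sum_{t=T+1}^\tau p_t$. We have $s\le\lambda\sigma^2\le\varepsilon$ and $s\sqrt T\ge L^5$. Before an alarm, $w_t\ge L^4\sqrt t$. Hence $p_t\le L^{-9}$, and $g$ has probability at least $1/2$.

Let $\delta_t$ be the increase in the observed range of the rewards of $a$ in round $t$. Then $\sum_t\delta_t\le1/4$. When $A_t=a$, we have $|y_t-\bar y_t|\le\sigma+\delta_t/2$, and so $(y_t-\bar y_t)^2\le\sigma^2+\delta_t$. The relative change in wealth is
$$\chi_t=\frac{w_t-w_{t-1}}{w_{t-1}}=\lambda\big(-(y_t-\bar y_t)\mathbb 1\{A_t=a\}+O(p_t)\big).$$
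Consequently,
$$|\chi_t|=O(\varepsilon),\qquad\mathbb E_t\chi_t^2\le(1+O(\varepsilon))\lambda^2(\sigma^2p_t+\mathbb E_t\delta_t).\tag{10}$$
In particular, $w_t\ge L^4\sqrt t/2$ for $T\le t\le\tau$.

By definition, $\Pi_a=\lambda^{-1}\sum_t\chi_t+\varepsilon sN$. Since $\chi_t\le\log(1+\chi_t)+(\frac12+O(\varepsilon))\chi_t^2$, we get
$$\mathbb E\,\Pi_a\le\frac1\lambda\mathbb E\log\frac{w_\tau}{w_T}+(1+O(\varepsilon))\frac{\lambda\sigma^2}2\mathbb EN+O(1).\tag{11}$$

**Claim (a).** We have $\mathbb Ew_\tau\le w_T+n$ and $N\le L^2/\lambda^2+1$. So (11) and Jensen's inequality give $\mathbb E\,\Pi_a=O(L^2/s)$.

The test passed in a block of length $B>T/2$, with stakes at most $sB/8$. By (3), $U_a\ge\frac35sB>U_a^0$ in that block. By (4), the credit entering Phase 2 is at least $sT/64=2w_T$. The outgoing credit is therefore at least $w_T+w_\tau+\varepsilon s(\tau-T)\ge\varepsilon s\tau$.

**Claim (b): the payment.** We remove the drift from the wealth by setting
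$$\tilde w_t=w_t-\sum_{i=T+1}^t(y_{i,*}-y_{i,a}-\Delta).$$
By (7), $|\tilde w_t-w_t|\le2L^3\sqrt t$, so $\tilde w_t=(1+O(1/L))w_t$ up to round $\tau$. The increments of $\tilde w_t$ have conditional mean $\Delta-\varepsilon s$ and differ from those of $w_t$ by $O(1)$. Hence $\xi_t=\tilde w_t/\tilde w_{t-1}-1$ also satisfies (10), and
$$\mathbb E_t\xi_t=(1+O(\varepsilon))\lambda\Delta p_t.$$

Let $\ell=\log(n\Delta^2)$. We have $\mathbb E\tilde w_\tau\le w_T+n\Delta$, and both $\Delta w_T$ and $n\Delta^2$ are at least $L^{10}/256$. By Jensen's inequality, $\mathbb E\log(\tilde w_\tau/w_T)$ and $\mathbb E\log(w_\tau/w_T)$ are at most $\ell$. Since $\lambda\sigma^2\le(1+O(\varepsilon))\Delta$,
$$\ell\ge\mathbb E\sum_{t=T+1}^\tau\Big(\xi_t-\big(\tfrac12+O(\varepsilon)\big)\xi_t^2\Big)\ge\big(\tfrac12-O(\varepsilon)\big)\lambda\Delta\,\mathbb EN-O(\varepsilon^2).$$
Thus $\mathbb EN\le(2+O(\varepsilon))\ell/(\lambda\Delta)$. We substitute this in (11) and use $1/\lambda\le\sigma^2/\hat\Delta+\sigma^2/\varepsilon$. This gives the bound on $\mathbb E\,\Pi_a$.

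**Claim (b): the alarm.** By Markov's inequality, $N\ge L^2/\lambda^2$ has probability $O(1/L)$.

For the other condition, let $Y_t=t^{1/4}\tilde w_t^{-1/2}$. Up to round $\tau$, we have $Y_t\le2L^{-2}$. If $w_\tau<L^4\sqrt\tau$, then $Y_\tau\ge L^{-2}/2$. The inequality $(1+\xi_t)^{-1/2}\le1-\xi_t/2+(\frac38+O(\varepsilon))\xi_t^2$ and the moments of $\xi_t$ give
$$\mathbb E_tY_t-Y_{t-1}\le Y_{t-1}\Big(\frac1t-\frac{\Delta}{10\tilde w_{t-1}}\Big)+O(\varepsilon^2L^{-2})\,\mathbb E_t\delta_t.$$
The term in parentheses is positive only if $\tilde w_{t-1}>\Delta t/10$, and then $Y_{t-1}=O((\Delta\sqrt t)^{-1/2})$. So the first terms sum over $t>T$ to at most $O((\Delta\sqrt T)^{-1/2})=O(L^{-5/2})$.

Since also $Y_T=O(L^{-5/2})$, we obtain $\mathbb EY_\tau=O(L^{-5/2}+\varepsilon^2L^{-2})$. Markov's inequality bounds the probability of this alarm by $O(L^{-1/2}+\varepsilon^2)=O(\varepsilon^2)$. A union bound over $a$ completes the proof. ∎

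We now sum the contributions to (1) in the three-phase branch, and average over $\theta$.

**Phase 1.** Let $\pi_k$ be the probability, over $\theta$ and the actions, that block $k$ is run in Phase 1. Let $\Xi=\sum_k\pi_k/s_k$. The gaps have bounded densities, so Lemma 9 gives, for late $k$,
$$\pi_{k+1}\le O\big(s_k(1+\kappa/L^5)\big)+L^{-10}\pi_k.$$
The blocks up to the first late one contribute $O(1/\varepsilon)$ to $\Xi$. We divide by $s_{k+1}=s_k/\sqrt2$, sum over $k$ and rearrange, which gives
$$\Xi=O\big(L(1+\kappa/L^5)\big).\tag{12}$$

Next, $\phi_{k,a}\le1/s_k+\phi_{k,a}\mathbb 1\{|\Delta_{k,a}|\le s_k\}$. The last term has expectation $O(\log L)$, because $s_k\sqrt{B_k}=L^5$. By Lemma 6(c) and (6), Phase 1 contributes at most
$$O\big(\sqrt L\,(L\log L+\Xi)\big).\tag{13}$$

**Phase 3.** To its first two blocks, we apply Lemma 6(b) with $b=g$ and $v=0$. By Lemmas 10(a) and 6(a), each costs $O(1/(\varepsilon s))$. Every later block follows a complete block, so Lemma 6(c) and (6) apply.

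The expectation of $1/s$ on the event that Phase 2 starts is at most $\Xi$. Hence Phase 3 contributes at most
$$O\Big(\Xi/\varepsilon+L^2\sup_\theta\mathbb P(\text{alarm}\mid\theta)\Big).\tag{14}$$

We finish by distinguishing two cases.

**Case 1: The drift is large, $\kappa>L^3$.** By Lemma 10(a), Phase 2 contributes $O(L^2\Xi)$. With (12)–(14), the three-phase branch has Bayes regret at most $O(L^3+\kappa/L^2)$. The other branch has probability $1/L$. By Lemma 8,
$$R_h(n;x)\le O(L^3+\kappa/L^2)-c_1\kappa^2/L.$$
This is negative for large $n$, because $\kappa^2/L\ge\kappa L^2\ge L^5$.

**Case 2: The drift is small, $\kappa\le L^3$.** Now $\Xi=O(L)$, so (13) is $o(L^2)$. The $\mathtt{BankINF}$ branch contributes at most $O(L)$.

By Lemmas 9 and 10(a), starts that are not good contribute $O(L^{-8}\Xi)$ in Phase 2. Given any $\theta$, such a start has probability $O(L^{-9})$. By Lemma 10(b), an alarm then has probability $O(\varepsilon^2)$, so (14) is $o(L^2)$.

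Only the good starts remain, and for them $\Delta_a\ge n^{-1/2}$. Gaps above $\varepsilon$ contribute $O(L/\varepsilon)$. By Lemma 10(b),
$$R_h(n;x)\le(2+O(\varepsilon))\sigma^2\sum_a\int_{n^{-1/2}}^\varepsilon\frac{\log(nr^2)}r\,f_a(r;m)\,dr+o(L^2).$$
On this range, $f_a(r;m)=f_a(0;m)+o(1)$, uniformly in $m\in[-\sigma,\sigma]^K$. Moreover, $\int_{n^{-1/2}}^1r^{-1}\log(nr^2)\,dr=L^2/4$. Therefore,
$$R_h(n;x)\le\Big(\frac{\sigma^2}2c_h(m)+o(1)\Big)L^2.$$
The first $K$ rounds add $O(1)$, and the bound is invariant under our change of units. ∎

### A.5 Proof of the Lower Bound in Theorem 3

We use the original units. Fix a policy and $\eta\in(0,1)$. Independently of $\theta$, the adversary draws $m$ uniformly from $[-\eta\sigma,\eta\sigma]^K$. It then draws independent $x_{t,a}\in\{-\sigma,\sigma\}$ with means $m_a$.

Given $(\theta,m)$, this is a stochastic bandit with means $\theta+m$. Let $\Delta_a$ be its gaps, $N_a$ the expected number of times that $a$ is taken, and $\bar R=\sum_a\Delta_aN_a$. An expected maximum is at least the maximum of the expectations, so $\sup_xR_h(n;x)\ge\mathbb E\bar R$.

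Fix $a$. Let $F_a$ be the event that $L/\sqrt n\le\Delta_a\le1/L$ and $m_a\le\eta\sigma-2/L$. On $F_a$, raise $m_a$ by $(1+\eta)\Delta_a$, and let $\bar R'$ be the regret in the new instance. The new $m$ is still in the cube, and $a$ is now best by a margin of $\eta\Delta_a$. The Kullback–Leibler divergence between the two reward laws of $a$ is at most $\Delta_a^2/\gamma$, where $\gamma=2\sigma^2(1-\eta)/(1+\eta)$.

We apply the Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). For every event $E$, they give $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-N_a\Delta_a^2/\gamma)$. Let $E$ be the event that $a$ is taken more than $n/2$ times. Then
$$\bar R+\bar R'\ge\frac{\eta n\Delta_a}4\exp(-N_a\Delta_a^2/\gamma).$$
We take logarithms and use $\log q\le\log L+q/L$ with $q=\Delta_a(\bar R+\bar R')$. On $F_a$, this gives
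$$\Delta_aN_a\ge\frac\gamma{\Delta_a}\log\frac{\eta n\Delta_a^2}{4L}-\frac\gamma L(\bar R+\bar R').$$

With all other variables fixed, the change in $m_a$ is an affine map with slope $-\eta$. Since $m$ is uniform, $\mathbb E[\bar R'\mathbb 1\{F_a\}]\le\mathbb E\bar R/\eta$. We take expectations, sum over $a$, and use the continuity of $f_a$ to obtain
$$\Big(1+\frac{\gamma K(1+1/\eta)}L\Big)\mathbb E\bar R\ge\Big(\frac\gamma4\mathbb E\,c_h(m)-o(1)\Big)L^2.$$
The error term does not depend on the policy. Letting $n\to\infty$ and then $\eta\to0$ proves the claim. ∎

### A.6 Proof of Lemma 4

The density $e^{-\psi}$ is continuous and positive, and has exponential tails. Hence $h$ is regular.

Since $e^{-\psi(z)}=\int_z^\infty\psi'(q)e^{-\psi(q)}\,dq$, we have
$$f_a(0;m)=\mathbb E\big[\psi'(\theta_a)\,\mathbb 1\{a\text{ maximizes }\theta_b+m_b\text{ over }b\}\big].$$
Summing over $a$ gives $c_h(m)\le\mathbb E\max_a\psi'(\theta_a)$. Equality holds at $m=0$, because $\psi'$ is nondecreasing. ∎
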